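\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\epsilon}

\title{The Round Complexity of Merging Paths in MapReduce,\\ With and Without Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Im and Moseley studied MapReduce algorithms that store subpaths of an $n$-point cycle, merge paths that meet, and route each path without looking at any other. They showed that such algorithms need $\Omega(\log n)$ rounds to build a path of $n/2$ points. We determine the optimal number of rounds for this task up to a factor $1+o(1)$. With $n^a$ machines holding $n^{1-\eps}$ paths each, for constants $0<\eps<1$ and $a>\eps$, it is
\[
(1+o(1))\,\log_2 n\int_0^\eps \frac{dx}{\log_2(2\lfloor a/x\rfloor)} .
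\]
We then let the routing depend also on $B$ bits of advice from a coordinator who sees the entire input. This allows global operations that the original class excludes, such as sorting paths across machines and balancing loads. Up to $n^{1-\eps+o(1)}$ bits leave even the leading constant unchanged. For every $B\le n\log_2 n$ the optimal number of rounds is $\Theta(\log(2+\frac{n\log n}{B+n^{1-\eps}}))$. The lower bounds apply to this class of algorithms, which must build a long path, and not to unrestricted MapReduce.
\end{abstract}

\section{Introduction}

A MapReduce computation alternates between local work on many machines and a shuffle of data among them. The shuffles are expensive, so the main measure of an algorithm is its number of rounds. In the model of Karloff, Suri and Vassilvitskii \cite{KSV}, an input of size $n$ is processed by $n^{1-\eps}$ machines with memory $n^{1-\eps}$ each. Sorting takes $O(1)$ rounds in this model. Connectivity of sparse graphs is conjectured to take $\Omega(\log n)$ rounds, even when the graph is either one cycle or two, and many conditional lower bounds rest on this conjecture (see \cite{NS}).

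Im and Moseley \cite{IM} proved an $\Omega(\log n)$ bound for algorithms that only merge and route paths, and that must build a path of $n/2$ points before answering. Their theorem leaves two questions open. The first is whether repeatedly doubling the paths is the best such an algorithm can do. The second is whether the bound depends on their rule that a path is routed without regard to any other path. That rule forbids an algorithm even to sort its paths across machines, since the boundaries between machines depend on all the data. We answer both questions.

\medskip
\noindent\textbf{Previous Work:}
The bound of \cite{IM} is $\frac{\eps}{2}\log_{1024/\eps}n$ rounds. Earlier, Beame, Koutris and Suciu \cite{BKS} studied chain joins of fixed length in a tuple-based model. They showed that when $p$ machines each receive a $p^{-1/\tau}$ fraction of the data, the length of the chains that can be computed grows by a factor $2\lfloor\tau\rfloor$ per round. This is the factor in our integral. They also derived a logarithmic lower bound for labeling connected components. Their model leaves the first round unrestricted, which ours does not. It does not store long paths at unit cost, and it has no advice about the whole input. Jacob, Lieber and Sitchinava \cite{JLS} proved a logarithmic bound for a game of fusing intervals. Their game has a central controller, but an adversary decides which adjacencies are revealed to it.

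For unrestricted algorithms with memory $s$, the known lower bounds are of order $\log_s n$ \cite{RVW,CMT}, which is a constant here. A superconstant bound against polynomially many machines would separate $\mathsf{NC}^1$ from $\mathsf P$ \cite{RVW}.

\medskip
\noindent\textbf{Results:}
Fix constants $0<\eps<1$ and $a>\eps$. There are $p=\lfloor n^a\rfloor$ machines, and each can receive $s=\lfloor n^{1-\eps}\rfloor$ paths per round. The parameters of \cite{KSV,IM} with $\eps<1/2$ are the case $a=1-\eps$. A \emph{path algorithm with $B$ bits of advice} may route a path according to the path itself and a public $B$-bit string, which is an arbitrary function of the whole input. It succeeds if it builds a path of $n/2$ points without overloading a machine. Section~\ref{sec:model} gives the full definition. Let $R^*(n,B)$ be the least number of rounds in which a randomized algorithm of this kind succeeds on every $n$-point cycle with probability at least $1/2$. Logarithms are base two.

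\begin{theorem}\label{thm:exact}
Let $B=n^{\beta+o(1)}$ for a constant $0\le\beta<1$, or let $B=\beta=0$. Then path algorithms with $B$ bits of advice satisfy $R^*(n,B)=(c+o(1))\log n$, where
\[
c=\int_{x_0}^{\eps}\frac{dx}{\log(2\lfloor a/x\rfloor)},\qquad x_0=\max\{0,\ \beta-(1-\eps)\}.
\]
\end{theorem}

For $B=0$ the upper bound is achieved within the class of \cite{IM}, with each point initially knowing its neighbors. So $c$ is the best constant that their theorem can have. For example, at $\eps=1/3$ and $a=2/3$ their lower bound is about $0.014\log n$, doubling until the paths fit on one machine takes about $0.33\log n$ rounds, and the optimum is about $0.12\log n$. The next theorem covers all amounts of advice, up to constant factors.

\begin{theorem}\label{thm:advice}
For all $0\le B\le n\log n$, path algorithms with $B$ bits of advice satisfy
\[
R^*(n,B)=\Theta\!\left(\log\Big(2+\frac{n\log n}{B+s}\Big)\right),
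\]
where the constants depend only on $\eps$ and $a$.
\end{theorem}

Thus one bit of advice per point gives $\Theta(\log\log n)$ rounds. A constant number of rounds requires $\Omega(n\log n)$ bits, a constant fraction of what it takes to write down the cycle.

Advice can contain everything that would be announced during a run. To distribute paths evenly in the order of distinct $O(\log n)$-bit keys, it suffices to announce the $p-1$ keys that separate the machines. Likewise, each machine may announce any $n^{o(1)}$-bit function of its entire memory. When $a=1-\eps$, doing both in every round costs $n^{1-\eps+o(1)}$ bits, and so does not change the leading constant. This accounting does not cover operations that return separate information to every path, such as its exact rank.

\medskip
\noindent\textbf{Overview of our Analysis:}
As the paths grow, fewer of them are needed, and each can be copied to more machines. When $sn^x$ paths remain, one round can multiply their length by about $2\lfloor a/x\rfloor$. This gives the upper bound.

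For the lower bound we fix the most useful advice string, as is usual in lower bounds against nonuniform algorithms (for example \cite{GT}). From \cite{IM} we take two ideas: fixing longer and longer segments of the cycle, and a local invariance lemma. Three new difficulties arise.

First, with the advice fixed, the memory bound is known only on an exponentially small fraction of the inputs. We use concentration of measure to show that, at a few random places, a random input looks like one of these inputs.

Second, a path learns something from the neighbors that \emph{fail} to arrive. Charging for this in every round would lose the leading constant. Instead we run the algorithm on a family of small artificial cycles, obtained by inserting random segments at different places, and show that each message depends on at most one insertion.

Third, the bound on growth can fail at many places of the cycle. We only require it at a constant fraction of the places. These block the flow of information, and whatever lies between two of them becomes a single segment. Since we track only the number of segments, the failures do not accumulate.

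\section{Preliminaries}

The points have IDs $1,\dots,n$ and the input is a cycle through all of them. Each point is stored together with the IDs of its two neighbors. Our lower bounds hold even if the cycle is directed, and our algorithms do not use a direction. Local computation is unbounded, all machines share the random bits, and $n$ is sufficiently large.

We use the following standard form of Azuma's inequality for permutations, which goes back to Maurey \cite{Mau}. Let $f$ be a function of a uniformly random ordering of $N$ items that changes by at most $2$ when two items are exchanged. Then for all $\delta\ge0$,
\begin{equation}\label{eq:azuma}
\Pr[f\le \mathbb E f-\delta]\le e^{-\delta^2/(8N)} .
\end{equation}

\section{Lower Bound}

\subsection{Restrictions on the Algorithms}\label{sec:model}

A \emph{message} consists of a destination machine, a subpath of the input called its \emph{support}, and a payload of any length. We may assume that the payload names the sender. The messages of round 1 are the input. Each has a support of three consecutive points, and the support determines, by any fixed rule, which machines receive it.

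In each round, the messages delivered to a machine fall into \emph{groups}. These are the connected components of the relation ``the supports share a point.'' The support of a group is the union of the supports of its messages. When we say that a message or group meets, lies in, or starts in a set of points, we refer to its support.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Path Algorithms with $B$ Bits of Advice}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item All machines are given, at no cost in memory, one $B$-bit string. It may be any function of the input and the random bits.
\item Each group produces a set of messages for the next round. Their supports lie in the support of the group.
\item These messages depend only on the group, the machine, the round, the advice and the random bits.
\item An $R$-round algorithm \emph{succeeds} if no machine receives more than $s$ messages in a round, and some group in rounds $1,\dots,R$ contains at least $n/2$ points.
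\end{enumerate}
\end{minipage}}
\end{center}

No messages are delivered after round $R$. Every algorithm of \cite{IM} is of this form with $B=0$: extend each path by its two outside neighbors and put its history in the payload. Condition 4 is their condition for answering the connectivity question. Some condition of this kind is necessary here, since one bit of advice could state the answer.

\subsection{Analysis}

Suppose an algorithm succeeds with probability $1/2$ on every cycle. By averaging, we can fix the random bits and then the advice so that it succeeds on a $2^{-B-1}$ fraction of the directed cycles. Hence both lower bounds follow from the next lemma.

\begin{lemma}\label{lem:main}
Suppose a deterministic $R$-round path algorithm without advice succeeds on at least a $2^{-B-1}$ fraction of the cycles. Then
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $R\ge(c-o(1))\log n$ for $B$ and $c$ as in Theorem~\ref{thm:exact}; and
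\item[(ii)] $R=\Omega(\log(2+n\log n/(B+s)))$ for $0\le B\le n\log n$.
\end{enumerate}
\end{lemma}

Fix such an algorithm. On inputs where it overloads a machine, we let it continue with no memory limit.

A \emph{partition} $S$ is a set of disjoint directed paths, called \emph{segments}, that cover all points. We write $N=|S|$. An \emph{arrangement} of $S$ is a cyclic order of its segments, and so is an input. A \emph{junction} is a pair of consecutive segments.

\begin{definition}
A partition $S$ is \emph{$r$-separated} if each segment can be split as $u=u^-u^+$, and each ordered pair of distinct segments can be given a set $M(u,v)$ of messages, so that the following hold.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The messages in $M(u,v)$ lie in the path $uv$ and start in $u^+v^-$.
\item On every arrangement, the set of messages delivered in round $r$ is the union of $M(u,v)$ over the junctions $(u,v)$.
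\end{enumerate}
\end{definition}

Let $S$ be $r$-separated. A \emph{ring} is a cyclic sequence of at least three distinct segments of $S$, not necessarily all of them. We can run the algorithm on any ring. In \emph{step} 1 we deliver the sets $M(u,v)$ of its junctions, and in step $t$ we apply the rules of round $r+t-1$. A group on which the rules are undefined sends nothing. On an arrangement, this is the true execution.

\subsubsection{Local Invariance and Barriers}

We use three integer constants: $T\ge1$, $w\ge2$, and a multiple $k$ of 4 with $k\ge4(1+Tw)$. A group is \emph{short} if it meets at most $w$ segments. For a sequence $H$ of segments, let $H_j$ be $H$ with $1+jw$ segments removed from each end. The following is a variant of the Local Invariance Lemma of \cite{IM}.

\begin{lemma}\label{lem:inv}
Let $H$ occur consecutively in rings $G$ and $G'$. Suppose that on $G$, every group of steps $1,\dots,t$ that meets $H\setminus H_t$ is short. Then for $0\le j\le t$ the two rings have the same step-$(j+1)$ messages meeting $H_j$, and for $1\le j\le t$ they have the same step-$j$ groups meeting $H_j$. All these messages and groups lie in $H$.
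\end{lemma}
\begin{proof}
A step-1 message meeting $H_0$ comes from a junction inside $H$. This proves the case $j=0$.

Let $j\ge1$, and consider a step-$j$ group on $G$ that meets $H_j$. If it left $H_{j-1}$, it would also meet all $w$ segments on one side of $H_{j-1}\setminus H_j$, contrary to the hypothesis. So it lies in $H_{j-1}$. By induction, the step-$j$ messages that share a point with it are the same on both rings. Hence it is also a group on $G'$.

Conversely, a step-$j$ group on $G'$ that meets $H_j$ contains a message meeting $H_j$. That message is also delivered on $G$, where it belongs to a group of the kind just considered. So the two groups coincide. Finally, a step-$(j+1)$ message that meets $H_j$ is produced by a step-$j$ group that meets $H_j$.
\end{proof}

\begin{definition}
For $0\le t\le T$, a sequence $F$ of $k$ distinct segments is a \emph{$t$-barrier} if, on some ring containing $F$ consecutively, all groups of steps $1,\dots,t$ that meet $F$ are short.
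\end{definition}

\begin{lemma}\label{lem:barrier}
\textup{(i)} On every ring containing a $t$-barrier, the groups of steps $1,\dots,t$ that meet the middle $k/2$ segments of the barrier are short.

\textup{(ii)} Let $H$ begin and end with two disjoint $t$-barriers. The step-$(t+1)$ messages that start between the midpoints of these barriers are the same on all rings containing $H$, and they lie in $H$.
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:inv} to the barrier, with $G$ the ring from its definition, and use $1+tw\le k/4$. For (ii), let $H'$ be $H$ with $k/4$ segments removed from each end. Then $H'\setminus H'_t$ lies in the middle halves of the two barriers. By (i), Lemma~\ref{lem:inv} applies to $H'$ and any two rings containing $H$. Everything between the two midpoints belongs to $H'_t$.
\end{proof}

\subsubsection{Constructing the Instance}

Choose a uniformly random cycle and a uniformly random arc $Y$ of $\lceil n/2\rceil$ points on it. With probability at least $2^{-B-1}/n$, the algorithm succeeds and some group contains $Y$. Call a cycle \emph{winning} (for $Y$) if this happens. Make the points outside $Y$ one segment, and cut $Y$ into segments of two points, the last having three if necessary. Given the resulting partition, its arrangement is uniform.

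We can therefore fix $Y$ and a partition with about $n/4$ segments for which at least a $2^{-B-1}/n$ fraction of the arrangements are winning. This partition is 1-separated, with every $u^-$ empty, because an input message that starts in a segment ends in that segment or the next.

We now coarsen the partition in \emph{phases}. Let $S$ be the current partition. In every phase, $N$ will be at least a fixed positive power of $n$. List the segments in uniformly random order. Read cyclically, the list is a uniform arrangement. Cut the list into $\lfloor N/k\rfloor$ \emph{blocks} of $k$ segments and a remainder. The list is \emph{poor} if fewer than $N/(2k)$ of its blocks are $T$-barriers.

\begin{lemma}\label{lem:phase}
Suppose $S$ is $r$-separated, at least a $\gamma$ fraction of its arrangements are winning, and the list is both winning and poor with probability at most $\gamma/2$. Then segments of $S$ can be concatenated to form a partition $S'$ with $\lceil N/(2k)\rceil$ segments such that
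\begin{enumerate}
\setlength{\itemsep}{0pt}
\item at least a $\gamma/2$ fraction of the arrangements of $S'$ are winning;
\item $S'$ is $(r+T)$-separated; and
\item on no arrangement of $S'$ does a group of rounds $r,\dots,r+T-1$ contain $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a list that is not poor, select the $\lceil N/(2k)\rceil$ barrier blocks with the smallest first IDs. Cut the cycle just before each selected block to obtain a partition $S'$. Given the set of blocks and the remainder, their cyclic order is uniform and the selection is determined. If we also condition on $S'$, then the arrangement of $S'$ is uniform. The list is winning and not poor with probability at least $\gamma/2$, so some $S'$ has the first property.

Each segment of $S'$ begins with a selected barrier. Split the segment at the midpoint of this barrier. For $u,v\in S'$, apply Lemma~\ref{lem:barrier}(ii) to $u$ followed by the barrier that begins $v$. It shows that the messages of round $r+T$ that start in $u^+v^-$ depend only on $(u,v)$ and lie in $uv$. This is the second property.

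A group containing $Y$ meets all segments of $S$ except at most one. It would meet the middle half of a barrier without being short, which Lemma~\ref{lem:barrier}(i) forbids.
\end{proof}

A winning arrangement of the last partition is an arrangement of all earlier ones. So if we can carry out $\Phi$ phases, then $R>\Phi T$. There are $O(\log n)$ phases, so we may take $\gamma\ge2^{-B-O(\log n)}$ throughout. It remains to show that poor winning lists are rare.

\subsubsection{Main Analysis}

In this section $h\ge2$ is a constant, $S$ is $r$-separated, at least a $\gamma$ fraction of its arrangements are winning, and
\begin{equation}\label{eq:hyp}
p\,(s/N)^h=o(1),\qquad \log(1/\gamma)=o(N).
\end{equation}
We first draw a local consequence from the memory bound. Fix a step $t$. A sequence $W$ of distinct segments is a \emph{witness} for machine $m$ if, on every arrangement containing $W$ consecutively, $m$ receives in step $t$ a message that lies in $W$.

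\begin{lemma}\label{lem:witness}
Let $K$ be a constant, and let $W_1,\dots,W_h$ be uniformly random disjoint sequences of segments with prescribed lengths at most $K$. The probability that they are all witnesses for a common machine is $o(1)$.
\end{lemma}
\begin{proof}
Let $G$ be a uniformly random list of $S$. Let $G'$ be a winning list that differs from $G$ in the fewest positions, and let $f(G)$ be this number of positions. Since $\Pr[f=0]\ge\gamma$, inequality \eqref{eq:azuma} gives $\mathbb Ef\le\sqrt{8N\ln(1/\gamma)}=o(N)$.

Choose $h$ cyclic intervals of positions with the prescribed lengths, uniformly and independently. They are disjoint with probability $1-o(1)$, and given this, their contents in $G$ are distributed as $W_1,\dots,W_h$. Their contents in $G$ and $G'$ agree except with probability at most $hK\,\mathbb Ef/N=o(1)$.

On $G'$ a machine receives at most $s$ messages in step $t$, and each lies in at most $K$ intervals of a given length. So for fixed $G'$ and $m$, each of our intervals holds a witness for $m$ with probability at most $Ks/N$, independently of the others. A union bound over the machines gives $p(Ks/N)^h=o(1)$.
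\end{proof}

Now set
\[
\kappa=2h-2,\qquad w=2\kappa^T,\qquad k=12T\kappa^T .
\]
These values satisfy $k\ge4(1+Tw)$. The next lemma says that at a typical place, paths grow by a factor of at most $\kappa$ per step.

\begin{lemma}\label{lem:growth}
A uniformly random sequence of $k$ distinct segments is a $T$-barrier with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Draw $k+2k^2$ distinct segments uniformly at random. The first $k$ form a ring $u_1,\dots,u_k$, which we call the \emph{base} and index by $\mathbb Z_k$. The others form $k$ sequences $F_1,\dots,F_k$ of $2k$ segments each, which we call \emph{spacers}. For $y\subseteq\mathbb Z_k$, let $G_y$ be the ring obtained from the base by inserting $F_i$ between $u_i$ and $u_{i+1}$ for every $i\in y$.

Let $J_t$ be the set of multiples of $\kappa^t$ in $\mathbb Z_k$. Cutting the base after $u_i$ for each $i\in J_t$ divides it into \emph{$t$-cells} of $\kappa^t$ segments. The \emph{$t$-zone} of $i\in J_t$ consists of $F_i$ and the two $t$-cells next to it. We prove by induction on $t=0,\dots,T$ that both of the following hold with probability $1-o(1)$.
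\begin{itemize}
\item Claim (i): Let a message be delivered in step $t+1$ on $G_y$ for some $y\subseteq J_t$, but not for all. Then it has an \emph{owner} $i\in J_t$. This means that it lies in the $t$-zone of $i$, and that for $y\subseteq J_t$ its delivery depends only on whether $i\in y$.
\item Claim (ii): All groups of steps $1,\dots,t$ on $G_\emptyset$ are short.
\end{itemize}
Claim (ii) makes the base a $t$-barrier, so the case $t=T$ proves the lemma.

For $t=0$, Claim (ii) is vacuous. A step-1 message that starts in $u_i^+$, $F_i$ or $u_{i+1}^-$ lies in the $0$-zone of $i$, and its delivery depends only on whether $i\in y$. This gives Claim (i).

Assume both claims for some $t<T$. Each half of each spacer has the same distribution as the base. So with probability $1-o(1)$ all $2k$ halves are $t$-barriers, and we assume this too. Call $i\in J_t$ \emph{active} for machine $m$ if it owns a step-$(t+1)$ message with destination $m$.

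\smallskip
\emph{Runs of active indices are short.}
Suppose that $2h-1$ consecutive members of $J_t$ are active for one machine $m$. Let $i_1,\dots,i_h$ be the first, third, fifth and so on, and let $\mu_l$ be a message to $m$ owned by $i_l$. Since $|J_t|\ge12\kappa\ge2h$, no two of the $i_l$ are neighbors in $J_t$. By Claim (i), there is a set $y$ with $J_t\setminus\{i_1,\dots,i_h\}\subseteq y\subseteq J_t$ such that all the $\mu_l$ are delivered on $G_y$.

On $G_y$, the spacers of both neighbors of $i_l$ in $J_t$ are present. Let $W_l$ be the part of $G_y$ that runs from the midpoint of the first of these spacers, through the zone of $i_l$, to the midpoint of the second. The sequences $W_1,\dots,W_h$ are disjoint and have at most $5k$ segments each. Each $W_l$ begins and ends with a $t$-barrier, and $\mu_l$ lies between these barriers. By Lemma~\ref{lem:barrier}(ii), every $W_l$ is a witness for $m$ in step $t+1$.

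There are at most $k2^h$ possibilities for $(i_1,\dots,i_h,y)$. For each fixed one, $W_1,\dots,W_h$ are uniformly random disjoint sequences. By Lemma~\ref{lem:witness}, with probability $1-o(1)$ no machine has more than $2h-2=\kappa$ consecutive active indices. We assume this from now on.

\smallskip
\emph{The claims for $t+1$.}
Fix a machine $m$. For each maximal run $I$ of consecutive active indices, form a \emph{region} as the union of their $t$-zones. Each remaining $t$-cell is a region by itself, with $I=\emptyset$. Distinct regions have no point in common.

A step-$(t+1)$ message that is delivered for all $y\subseteq J_t$ lies in a single $t$-cell, since its support is a path of both $G_\emptyset$ and $G_{J_t}$. Together with Claim (i), this shows that every step-$(t+1)$ message to $m$ lies in one region, and that its delivery depends only on $y\cap I$ for the run $I$ of that region. The same is then true of the groups at $m$, and of the messages they produce. A region has at most $\kappa+1$ cells, so on $G_\emptyset$ each group meets at most $(\kappa+1)\kappa^t\le w$ segments. This proves Claim (ii).

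Now restrict to $y\subseteq J_{t+1}$, and consider a step-$(t+2)$ message. It names its sender $m$, and its support determines the region from which it comes. The run $I$ of that region has at most $\kappa$ consecutive members of $J_t$, so it contains at most one member of $J_{t+1}$. If it contains none, the delivery of the message does not depend on $y$. If it contains $i$, the delivery depends only on whether $i\in y$. In that case the cells of the region lie in the two $(t+1)$-cells next to $i$, and $F_i$ is the only spacer of the region that can be present. So the message lies in the $(t+1)$-zone of $i$. This proves Claim (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(i)]
Fix $T$ and a small constant $\eta>0$. Write $N=sn^x$. Initially $x=\eps-\Theta(1/\log n)$. As long as $x\ge x_0+2\eta$, we carry out a phase with
\[
h=\Big\lfloor\frac a{x-\eta}\Big\rfloor+1,\qquad\text{so that}\qquad
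\kappa=\kappa(x):=2\Big\lfloor\frac a{x-\eta}\Big\rfloor .
\]
Here $2\le h\le a/\eta+1$, so only finitely many values of $h$ occur. We have $p(s/N)^h\le n^{a-xh}\le n^{-2\eta}$. Also $N\ge sn^{x_0+2\eta}$, while $\log(1/\gamma)\le B+O(\log n)\le sn^{x_0+o(1)}$. Hence \eqref{eq:hyp} holds uniformly over the phases.

By Lemma~\ref{lem:growth}, the expected number of blocks that are $T$-barriers is $(1-o(1))N/k$. Exchanging two segments changes this number by at most 2. By \eqref{eq:azuma}, the list is poor with probability at most $e^{-N/(72k^2)}\le\gamma/2$. So Lemma~\ref{lem:phase} applies.

Let $\theta=\log(24T)/T$. The phase replaces $x$ by some $x'$ with
\[
x-x'\le\frac{\log(2k)}{\log n}\le\frac{(1+\theta)\,T\log\kappa(x)}{\log n}.
\]
Since $\kappa(\cdot)$ is nonincreasing, summing over the $\Phi$ phases gives
\[
R>\Phi T\ge\frac{\log n}{1+\theta}\int_{x_0+2\eta}^{\eps}\frac{dx}{\log\kappa(x)}-O(1).
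\]
As $T\to\infty$ and $\eta\to0$, the coefficient of $\log n$ tends to $c$.
\end{proof}

Part (ii) of Lemma~\ref{lem:main} can afford a cruder rate of growth, but it needs a probability bound of $n^{-\Omega(N)}$ in place of $e^{-\Omega(N)}$. Its proof is in the appendix.

\section{Upper Bound}

Our algorithms use only the operations of \cite{IM}. A machine merges all paths that overlap or are adjacent, and forwards whole paths. Initially each point is on one machine, and no machine has more than $s$ points.

Let $P(v,L)$ be the set of points within distance $L$ of $v$. We maintain a radius $L$ and a set of points $v$, each with a \emph{home} machine that holds a path containing $P(v,L)$. The home is determined by $P(v,L)$, the round and the random bits. So a machine can tell, from one path alone, for which of its points it is the home. We say that \emph{$v$ is sent} to a machine when its home sends this path there. We use three procedures.

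\medskip
\noindent\textbf{Doubling.}
The home of every point $v$ is machine $1+(v\bmod p)$. To reach $L=1$, forward the path containing each point to the homes of that point and its two neighbors. To double $L$, send each $v$ to the homes of the two points at distance $L$ from it. A machine receives at most $3\lceil n/p\rceil\le s$ paths.

\medskip
\noindent\textbf{Finishing.}
Suppose the advice lists some points in cyclic order, such that the sets $P(v,L)$ of consecutive points overlap and together cover the cycle. Send the $j$th listed point to machine $\lceil j/s\rceil$. From then on, machine $j$ forwards what it holds to machine $\lceil j/s\rceil$. After each merge a machine holds at most one path, so no machine is overloaded. After $O(1)$ rounds, machine 1 holds the whole cycle.

\medskip
\noindent\textbf{Fast growth.}
This procedure combines the HyperCube join \cite{AU,BKS} with the sampling used for list ranking, as in \cite{DS}. Let $\lambda=\ln^3n$, and give each point an independent uniform number in $[0,1]$. A point is an \emph{$L$-landmark} if its number is at most $\lambda/L$. Put $g=\lceil L/\ln n\rceil$. By Chernoff and union bounds, with probability $1-o(1)$ the following hold for all integers $L$ with $\lambda\le L\le n/3$:
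\begin{itemize}
\setlength{\itemsep}{0pt}
\item any $g$ consecutive points include an $L$-landmark;
\item each $P(v,L)$ contains at most $6\lambda$ $L$-landmarks; and
\item there are at most $2n\lambda/L$ $L$-landmarks in all.
\end{itemize}
Assume this, and fix a constant $0<\eta<\min\{a-\eps,1-\eps\}$.

\begin{lemma}\label{lem:fast}
Let $L\ge\lambda$ and $n/L=sn^x$ with $x\ge-\eta$, and put $\tau=\tau(x):=\lfloor a/(\max\{x,0\}+\eta)\rfloor$. Suppose all $L$-landmarks have homes for radius $L$. Then after one round all $L'$-landmarks have homes for radius $L'=2\tau(L-g)$. The probability that a machine is overloaded is at most $1/n$.
\end{lemma}
\begin{proof}
Since $x\le\eps$, we have $1\le\tau\le a/\eta$. Let $D=\lfloor p^{1/\tau}\rfloor\ge n^{x+\eta}/2$, and name $D^\tau$ of the machines by the vectors in $\{1,\dots,D\}^\tau$. Let $f$ be a fresh random function from the points to $\{1,\dots,D\}$. Send each $L$-landmark $v$ to every machine that has a coordinate equal to $f(z)$ for some $L$-landmark $z\in P(v,L)$.

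For a given machine, the expected number of $L$-landmarks that $f$ maps to one of its coordinates is at most $2\tau n\lambda/(LD)\le4\tau\lambda sn^{-\eta}$. By a Chernoff bound, this number is at most $s/(6\lambda)$ for all machines, except with probability $1/n$. Each such landmark causes at most $6\lambda$ paths to be sent, so no machine is overloaded.

On each side of an $L$-landmark $z$ there is an $L$-landmark at distance between $L-g$ and $L$. Hence every machine with a coordinate $f(z)$ obtains all of $P(z,2L-g)$. Now let $u$ be an $L'$-landmark. The set $P(u,L')$ is a union of $\tau$ consecutive arcs $P(v_j,2L-2g)$. Let $z_j$ be the $L$-landmark nearest to $v_j$, with ties broken by ID. It is within distance $g$ of $v_j$, so $P(z_j,2L-g)$ contains the $j$th arc. Renumber the $z_j$ in order of ID. The machine $(f(z_1),\dots,f(z_\tau))$ holds $P(u,L')$ and is determined by it, so it can serve as the home of $u$.
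\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Lemma~\ref{lem:main}(i). For the upper bound, double until $L\ge\lambda$, which takes $O(\log\log n)$ rounds. Then apply Lemma~\ref{lem:fast} until $x\le x_0-\eta$. Each application lowers $x$ by $(\log(2\tau(x))-o(1))/\log n$. Since $\tau(\cdot)$ is a step function with finitely many steps, the number of applications is
\[
(1+o(1))\log n\int_{x_0-\eta}^{\eps}\frac{dx}{\log(2\tau(x))}.
\]
At most $2\lambda sn^{x_0-\eta}$ landmarks remain. If $x_0=0$, this is at most $s$, and we send them all to machine 1. Otherwise it is $n^{\beta-\eta+o(1)}$, so the advice can list them in cyclic order, and we finish in $O(1)$ rounds. The algorithm succeeds with probability $1-o(1)$, and the integral tends to $c$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:advice}]
The lower bound is Lemma~\ref{lem:main}(ii). If $B<s$, the claimed upper bound is $O(\log n)$, which doubling achieves. Otherwise let $L$ be the least power of two that is at least $4n\log n/B$. Double until the radius is $L$, let the advice list every $L$th point of the cycle, and finish. This takes $O(\log L)$ rounds.
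\end{proof}

\appendix
\section{Omitted Proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(ii)]
We use phases with $T=1$, $h=\lceil2(a+2)/\eps\rceil$, $w=2h$ and $k=4(w+1)$. We claim that if $S$ is $r$-separated and $N\ge n^{1-\eps/2}$, then a random list is both winning and poor with probability at most $n^{-N/(8k)}$.

Say that machine $m$ \emph{uses} the pair $(u,v)$ if $M(u,v)$ contains a message to $m$. Messages of different junctions start at different points. So on a winning arrangement each machine uses at most $s$ junctions.

In a poor list, at least $N/(3k)$ blocks are not 1-barriers. On the arrangement given by the list, each of these blocks meets a step-1 group that is not short. This group covers the edges at all junctions within some run of $2h$ consecutive segments that meets the block. A step-1 message that covers the edge at a junction $(u,v)$ belongs to $M(u,v)$. So one machine uses all the junctions of the run. Discard the first and last blocks of the list, and keep every second one of the remaining non-barriers. Since $k\ge4h$, this yields $Q=\lceil N/(7k)\rceil$ disjoint runs inside the list.

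There are at most $2^N$ choices for the positions of these runs. Fix one, and cut each run into $h$ pairs of consecutive segments. Condition on the set of these $hQ$ ordered pairs and on the rest of the list. All $(hQ)!$ ways to place the pairs are equally likely. If any of them is winning, then each machine uses at most $s$ of the pairs. In that case there are at most $(ps^h)^Q$ placements in which the pairs of each run are all used by one machine. The probability that the list is winning and poor is therefore at most
\[
2^N\frac{(ps^h)^Q}{(hQ)!}\le 2^N\left(p\Big(\frac{es}{hQ}\Big)^h\right)^{Q}\le 2^Nn^{-Q}\le n^{-N/(8k)} .
\]
Here we used $s/Q\le7kn^{-\eps/2}$ and $pn^{-\eps h/2}\le n^{-2}$. This proves the claim.

Recall that $\gamma\ge2^{-B-O(\log n)}$. Hence Lemma~\ref{lem:phase} applies as long as
\[
N\ge N^*:=\max\{n^{1-\eps/2},\ 16kB/\log n\}.
\]
Each phase divides $N$ by at most $2k$, so
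\[
R\ge\log_{2k}\frac n{N^*}-O(1)\ge\frac{\eps}{2}\log_{2k}\frac{n\log n}{B+s}-O(1).
\]
Together with $R\ge1$, this proves the lemma.
\end{proof}

\end{document}
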